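# KARMARKAR'S ALGORITHM CAN VISIT ALL THE VERTICES OF A DEFORMED CUBE

Claude

*Autonomous unpublished manuscript*

Megiddo and Shub proved that some trajectories of the linear rescaling algorithm pass near all the vertices of the Klee-Minty cube. Their theorem excludes Karmarkar's projective rescaling algorithm, for which they obtained only linearly many vertices. It is shown here that the conclusion holds for the projective algorithm too, in both its continuous and its discrete form, on a differently deformed cube. For every $d$ and $0<\epsilon<1/2$ there are a combinatorial $d$-cube given by $2d$ inequalities, an objective function with optimal value zero, and a starting point from which Karmarkar's iterates visit disjoint, affinely invariant $\epsilon$-neighborhoods of all $2^d$ vertices. This holds for every sequence of step parameters in $(0,1/2]$ with divergent sum. In fixed dimension $d$, the number of vertices visited with $n$ inequalities can be of order $n^{\lfloor d/2\rfloor}$, which is the largest possible order. The main tool is a theorem that, with such steps, the iterates stay within a factor of the continuous trajectory that depends only on the number of inequalities. The cube depends on $\epsilon$ and its coefficients have at least exponentially many digits. For the projective algorithm and small $\epsilon$, both features are shown to be unavoidable.

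**1. Introduction.** Megiddo and Shub [MS, Theorem 3.3] proved that every "proper" vector field has orbits that pass arbitrarily close to all the vertices of the Klee-Minty cube [KM]. The linear rescaling (or affine scaling) field is proper. The field of Karmarkar's algorithm [Kar] is not, since it is not reversible and its orbits in a face need not converge to the optimum of that face. For this field they found trajectories that visit linearly many vertices [MS, Appendix B]. In this paper we raise that number to all the vertices, and we do so for the iterates of the algorithm as well as for its trajectories.

The closest later work concerns the central path. Deza, Nematollahi, Peyghami and Terlaky [DNPT, DNT] forced it near all the vertices of the Klee-Minty cube by adding exponentially many redundant inequalities. Allamigeon, Benchimol, Gaubert and Joswig [ABGJ] obtained exponentially many turns with linearly many inequalities. Allamigeon, Gaubert and Vandame [AGV] obtained them with $2d$ inequalities in dimension $d$ and for every self-concordant barrier. Such turns are not visits to vertices in the sense used below (see Remark 7.4). Also, these results apply to methods that are kept near the central path, whereas Karmarkar's algorithm does not correct its deviations from a trajectory.

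We work with problems in Karmarkar's standard form:

$$(KSF)\qquad \text{Minimize } c^Tx\quad\text{subject to}\quad Ax=0,\quad e^Tx=1,\quad x\ge 0,$$

where $x\in R^n$ and $e=(1,\dots,1)^T$. Let $P$ be the feasible polytope, $\Omega=\{x: Ax=0\}$, and $C=\Omega\cap R^n_+$. We assume throughout that $P$ contains a positive point, that the optimal value is zero, and that $c^Tx$ does not vanish identically on $P$. Hence $n\ge2$, and $c^Tx>0$ at every positive point of $C$. No nondegeneracy is assumed. For $x>0$ we write $D=D_x=\mathrm{Diag}(x)$ and
$$|w|_x=\max_i |w_i|/x_i .$$
The orthogonal projection onto the nullspace of $AD_x$ is denoted by $\Pi_x$, and $\|\cdot\|$ is the Euclidean norm.

1.1. *The two vector fields.* The linear rescaling field $\xi_l(x)$ is $D$ times the orthogonal projection of $Dc$ onto $\{u: ADu=0,\ e^TDu=0\}$. The projective rescaling field is
$$\xi_p(x)=(D-xx^T)\,\Pi_xDc .$$
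The *trajectories* of the two algorithms are the forward solution curves of $\dot x=-\xi_l(x)$ and $\dot x=-\xi_p(x)$ that start at positive points of $P$.

1.2. *The discrete projective algorithm.* Let $\eta(x)=\Pi_xDc-(c^Tx/n)e$. As in [MS, §9], a step with parameter $\gamma$ takes $x$ to
$$Y_\gamma(x)=\frac{D\,(e-\gamma\,\eta(x)/\|\eta(x)\|)}{e^TD\,(e-\gamma\,\eta(x)/\|\eta(x)\|)} .$$
We allow a different parameter $\gamma_k\in(0,\frac12]$ at each step, chosen by any rule. Karmarkar's original choice corresponds to $\gamma=\frac14\sqrt{n/(n-1)}$ and lies in this range.

1.3. *Neighborhoods of vertices.* When the polytope is allowed to vary, Euclidean neighborhoods say little, because an affine map can squeeze any polytope close to a segment. We therefore use a stronger notion. For a vertex $v$ and $0<\epsilon<\frac12$, let $W_\epsilon(v)$ be the set of $x\in P$ such that *every* representation of $x$ as a convex combination of vertices gives $v$ weight at least $1-\epsilon$. These sets are affinely invariant and pairwise disjoint. In any norm, the points of $W_\epsilon(v)$ are within $\epsilon\,\mathrm{diam}(P)$ of $v$. An orbit *visits* $W_\epsilon(v)$ if it contains a point of this set.

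The main result is Theorem 6.2, and the paper is arranged as follows. In §2 we replace the conditions of [MS] by a single inequality, which involves no reversibility, symmetry or continuity. We construct polytopes and starting points for which every orbit satisfying it visits all the vertices. In §3 we verify the inequality for both kinds of trajectories, and for their analogues defined by any logarithmically homogeneous self-concordant barrier. In §4 the discrete algorithm is rewritten as an iteration on the cone $C$. In §5 we bound its deviation from the trajectory independently of the data. These results are combined in §6. In §7 we prove an upper bound on the number of vertices visited, which the trajectories in our examples attain for small $\epsilon$. It also shows that the Klee-Minty cube itself could not have been used. Appendix A contains an inequality for reduced potential functions.

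**2. Parametric orbits and deformed cubes.** An *orbit* is a curve or a sequence in $P$ that starts at a positive point $x^0$. For $\tau>0$ put
$$\psi_\tau(w)=|w|_{x^0}+\tau c^Tw .$$
This function weighs the objective against the largest factor by which a variable has grown. Since $e^Tw=e^Tx^0$ for $w\in P$, we have $\psi_\tau(w)\ge|w|_{x^0}\ge1$ on $P$.

DEFINITION 2.1. An orbit is *$K$-parametric* if it contains points $x_\tau$ $(\tau>0)$ such that
$$\psi_\tau(x_\tau)\le K\min_{w\in P}\psi_\tau(w),$$
and $x_\tau$ is reached no later than $x_{\tau'}$ whenever $\tau<\tau'$.

Cubes with all their vertices on a two-dimensional shadow go back to Murty [Mu] and Goldfarb [Gol], and Amenta and Ziegler [AZ] developed the general theory of deformed products. We need a shadow that can be followed despite a large error factor $K$. We therefore place its vertices in geometric progression on a hyperbola, using the reflection technique of Ben-Tal and Nemirovski [BN] and Kaibel and Pashkovich [KP]. A related feature of the example of [ABGJ], namely that it approximates the square root function, was pointed out by Kaul and Végh [KV].

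Fix an integer $t\ge2$ and let $z_i=(t^i,t^{-i})$. By a 2-gon we mean a segment, which has two facets and two vertices.

LEMMA 2.2. *Let $m_1,\dots,m_r$ be positive even integers, $n=\sum m_j$ and $M=\prod m_j$. There is a rational polytope $Q$ with $n$ facets, combinatorially equivalent to a product of $m_j$-gons, and a rational affine map $\pi=(p,q):Q\to R^2$, such that the vertices can be numbered $v^0,\dots,v^{M-1}$ with $\pi(v^i)=z_i$.*

PROOF. For $r=0$ take a point mapped to $z_0$. Suppose $Q$, $\pi$ and $M$ are given. We add a factor with $m$ sides, where $m$ is even. Put $b_j=t^{2jM-1}$ and $R_j(p,q)=(b_jq,\ p/b_j)$. Then $R_jz_i=z_{2jM-1-i}$ and
$$R_j(p,q)-(p,q)=(b_jq-p)\,(1,-1/b_j).\tag{2.1}$$
Define affine maps $\pi_0=\pi$ and $\pi_j=R_j\pi_{j-1}$ for $1\le j\le m-1$. By induction,
$$\pi_j(v^i)=z_{jM+i}\quad(j\text{ even}),\qquad \pi_j(v^i)=z_{(j+1)M-1-i}\quad(j\text{ odd}).$$
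The function $b_jq-p$ is positive at $z_i$ for $i<jM$, and hence on $\pi_{j-1}(Q)$. So for every $y\in Q$, the difference $\pi_j(y)-\pi_{j-1}(y)$ is a positive multiple of $(1,-1/b_j)$. The slopes $-1/b_j$ increase strictly with $j$. It follows that $\pi_0(y),\dots,\pi_{m-1}(y)$ are, in this order, the vertices of a convex $m$-gon $G(y)$.

We also have $\pi_{m-1}=R_{m/2}\pi_0$, since both maps send $v^i$ to $z_{mM-1-i}$. By (2.1), the side of $G(y)$ joining $\pi_0(y)$ to $\pi_{m-1}(y)$ also has a direction independent of $y$. Write $\ell_j(p,q)=p+b_jq$. For $m\ge4$ the polygon $G(y)$ is the set of $z\in R^2$ with
$$\ell_j(z)\ge\ell_j(\pi_j(y))\quad(1\le j\le m-1),\qquad \ell_{m/2}(z)\le \ell_{m/2}(\pi_0(y)).$$
For $m=2$ it is given by the equation $\ell_1(z)=\ell_1(\pi_0(y))$ and two inequalities, which place the first coordinate of $z$ between those of $\pi_0(y)$ and $\pi_1(y)$.

Thus $Q'=\{(y,z):y\in Q,\ z\in G(y)\}$ is a polytope described with $m$ additional inequalities. It is the convex hull of the points $(v^i,\pi_j(v^i))$. The map $\pi'(y,z)=z$ takes these points bijectively to $z_0,\dots,z_{mM-1}$. The latter are in strictly convex position, so all these points are vertices. An old inequality is tight at $(v^i,\pi_j(v^i))$ exactly when it is tight at $v^i$. A new one is tight exactly when the corresponding facet of the $m$-gon contains its $j$th vertex. These are the incidences of the product of $Q$ and an $m$-gon. ∎

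When $r=d$ and all $m_j=2$, the polytope is the $d$-cube in the variables $p_1,\dots,p_d$ given by
$$p_{j-1}\le p_j\le t^{2^j-1}q_{j-1}\qquad(j=1,\dots,d),\tag{2.2}$$
where $p_0=q_0=1$ and $q_j$ abbreviates $q_{j-1}-t^{1-2^j}(p_j-p_{j-1})$. Here $\pi=(p_d,q_d)$, and the vertices are numbered along the Klee-Minty path.

We now put $Q$ in the form (KSF). Let $s_1,\dots,s_n$ be the slacks of its facets. Since $Q$ is bounded, they can be multiplied by positive rationals so that their sum is identically 1. The map $y\mapsto(s_1(y),\dots,s_n(y))$ is then an affine isomorphism of $Q$ onto $P=\{x\in\Omega:e^Tx=1,\ x\ge0\}$, where $\Omega$ is the linear span of the image. We identify $Q$ with $P$ and extend $p$ and $q$ to linear functions on $\Omega$. The objective function is
$$c^Tx=q(x)-t^{1-M}e^Tx .$$
It decreases along $v^0,\dots,v^{M-1}$ and vanishes at $v^{M-1}$.

For each $l=1,\dots,n$ choose a vertex $w^l$ that maximizes $w_l/p(w)$, and put
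$$\tilde x=\sum_{l=1}^n\frac{w^l}{p(w^l)},\qquad h=e^T\tilde x,\qquad x^0=\tilde x/h .$$
The point $x^0$ is positive and rational. We denote this problem, with the starting point $x^0$, by $H(m_1,\dots,m_r;t)$.

THEOREM 2.3. *Let $K\ge1$, $0<\epsilon<\frac12$ and $t\ge4Kn/\epsilon$. Then every $K$-parametric orbit of $H(m_1,\dots,m_r;t)$ starting at $x^0$ visits $W_\epsilon(v^0),\dots,W_\epsilon(v^{M-1})$ in this order.*

PROOF. The inequality $w\le p(w)\tilde x$ holds at the vertices by the choice of the $w^l$, and hence on $P$. On the other hand, $|w|_{\tilde x}\tilde x-w\in C$, the function $p$ is nonnegative on $C$, and $p(\tilde x)=n$. So $p(w)\le n|w|_{\tilde x}$. Since $|w|_{x^0}=h|w|_{\tilde x}$, we obtain
$$(h/n)\,p(w)\le|w|_{x^0}\le h\,p(w)\qquad(w\in P).\tag{2.3}$$
Fix $i$, and let $\tau=ht^{2i}$ and $\varphi(w)=p(w)+t^{2i}c^Tw$. By (2.3), $(h/n)\varphi\le\psi_\tau\le h\varphi$ on $P$. Therefore
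$$\varphi(x_\tau)\le Kn\,\varphi(v^i)\le2Kn\,t^i .$$
If $j>i$ then $\varphi(v^j)\ge t^{i+1}$. If $j<i$ then $c^Tv^j\ge t^{-j}/2$, so $\varphi(v^j)\ge t^{i+1}/2$. Consequently, in any representation of $x_\tau$, the vertices other than $v^i$ have total weight at most $4Kn/t\le\epsilon$. The order of the visits follows because $\tau$ increases with $i$. ∎

REMARK 2.4. If $x^0$ is replaced by any $x\in P$ with $x^0/2\le x\le2x^0$, each bound in (2.3) changes by a factor of at most 2. So for $t\ge16Kn/\epsilon$ the theorem holds for all these starting points.

**3. The continuous trajectories are parametric.** Let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $C$, regarded as a cone in $\Omega$. The basic example is $F(x)=-\sum\ln x_i$, with $\vartheta=n$. For positive $x\in C$, let $a_x=-F'(x)$, a linear function on $\Omega$. Let $\|\cdot\|_{F,x}$ be the norm defined by the positive definite Hessian $F''(x)$. We use the following facts from [NN, Chapter 2].

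(a) $a_x(x)=\vartheta\ge1$, and $a_x(w)\ge\|w\|_{F,x}$ for $w\in C$.

(b) If $w\in\Omega$ and $\|w\|_{F,x}\le1$, then $x-w\in C$.

(c) The map $x\mapsto a_x$ is a diffeomorphism from the relative interior of $C$ onto the set of linear functions on $\Omega$ that are positive on $C\setminus\{0\}$.

From (a), (b) and $|w|_xx-w\in C$ we get
$$|w|_x\le a_x(w)\le\vartheta|w|_x\qquad(w\in C).\tag{3.1}$$
For the logarithmic barrier $a_x(w)=\sum w_i/x_i$, and (3.1) is immediate.

Given a positive $x^0\in P$, put $\varphi_\tau(w)=a_{x^0}(w)+\tau c^Tw$ for $\tau\ge0$. The *linear $F$-trajectory* consists of the minimizers of $F+\varphi_\tau$ over the relative interior of $P$. The *projective $F$-trajectory* consists of the points $x(\tau)/e^Tx(\tau)$, where $x(\tau)\in C$ is defined by
$$a_{x(\tau)}=\varphi_\tau .\tag{3.2}$$
Both curves start at $x^0$. The next proposition is due to Bayer and Lagarias [BayL]. We include its short proof.

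PROPOSITION 3.1. *For the logarithmic barrier these curves are, up to a change of time, the linear and the projective rescaling trajectories.*

PROOF. Differentiating (3.2) gives $(-D^{-1}\dot x)^T(D^{-1}w)=(Dc)^T(D^{-1}w)$ for all $w\in\Omega$. Hence
$$\dot x=-D\,\Pi_xDc.\tag{3.3}$$
The same computation with $w$ restricted by $e^Tw=0$ gives $\dot x=-\xi_l(x)$ for the linear trajectory. The right side of (3.3) is homogeneous of degree two in $x$. So the point $\hat x=x/e^Tx$ satisfies $d\hat x/d\tau=-(e^Tx)\,\xi_p(\hat x)$. If $v$ is an optimal vertex, (3.1) gives $x(\tau)\ge v/a_{x^0}(v)$. Thus $e^Tx(\tau)$ is bounded away from zero, and the whole forward trajectory is traversed. ∎

PROPOSITION 3.2. *Both $F$-trajectories are $2\vartheta^2$-parametric.*

PROOF. By (3.1), $\psi_\tau\le\varphi_\tau\le\vartheta\psi_\tau$ on $C$. Let $w\in P$. If $x$ is the point of the linear trajectory with parameter $\tau$, the optimality condition gives
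$$\varphi_\tau(x)-\varphi_\tau(w)=a_x(x)-a_x(w)\le\vartheta .$$
Since $\varphi_\tau(w)\ge1$, we have $\varphi_\tau(x)\le(\vartheta+1)\varphi_\tau(w)$.

If $x=x(\tau)$ is given by (3.2), then $\varphi_\tau(x)=\vartheta$, and $w\le\varphi_\tau(w)x$ by (3.1). Summing the coordinates gives $e^Tx\ge1/\varphi_\tau(w)$. Hence $\varphi_\tau(x/e^Tx)\le\vartheta\varphi_\tau(w)$. In both cases the claim follows. ∎

**4. The discrete algorithm on the cone.** It is known that Karmarkar's algorithm is the radial projection of a linear rescaling iteration on $C$ (see [BayL, Gon, MT]). We record the form of this fact that we need. For positive $x\in C$ put
$$\mu=c^Tx,\qquad g=g(x)=\Pi_xDc/\mu .$$
The vector $g$ does not change when $x$ is multiplied by a positive number. We have $Dg\in\Omega$ and
$$\sum_i g_iz_i/x_i=c^Tz/\mu\qquad(z\in\Omega).\tag{4.1}$$
Taking $z=x$ gives $e^Tg=1$. Taking $z=x-Dg/\|g\|\in C$ gives $1-\|g\|\ge0$. Hence
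$$e^Tg=1,\qquad 1/n\le\|g\|^2\le1.\tag{4.2}$$

DEFINITION 4.1. A *conic step* takes $x$ to $x'=D(e-\beta g)$, where $\beta>0$ and $\beta g_i\le\frac23$ for all $i$. A *conic sequence* $x^0,x^1,\dots$ is obtained from a positive point of $C$ by conic steps. Its associated quantities are denoted by $\mu_k$, $g^k$ and $\beta_k$.

PROPOSITION 4.2. *The iterates of the projective algorithm with parameters $\gamma_k\in(0,\frac12]$ are the points $x^k/e^Tx^k$ of a conic sequence that has the same starting point and satisfies $\beta_k\ge\gamma_k/2$.*

PROOF. We have $\eta=\mu(g-e/n)$. Put $s=n\|g-e/n\|$. By (4.2), $s\le n$. Applying (4.1) to an optimal vertex shows that $g_j\le0$ for some $j$, so $s\ge1$. Now
$$e-\gamma\frac{\eta}{\|\eta\|}=\Big(1+\frac\gamma s\Big)(e-\beta g),\qquad\beta=\frac{\gamma n}{s+\gamma}\ge\frac\gamma2 .$$
Since $g_i\le(s+1)/n$, we have $\beta g_i\le\gamma(s+1)/(s+\gamma)\le2\gamma/(1+\gamma)\le\frac23$. ∎

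LEMMA 4.3. *Every conic sequence satisfies*

(i) $x^{k+1}\ge x^k/3$ *and* $\mu_k/3\le\mu_{k+1}=(1-\beta_k\|g^k\|^2)\mu_k\le(1-\beta_k/n)\mu_k$;

(ii) $\beta_k/n\le\ln(\mu_k/\mu_{k+1})\le3\beta_k$;

(iii) $\sum_ix^l_i/x^k_i\le n$, *and hence* $x^l\le nx^k$, *whenever* $l\ge k$.

PROOF. By definition $x^{k+1}-x^k/3\in C$. Together with (4.1) and (4.2), this gives (i). Part (ii) follows from (i) and the inequalities $u\le-\ln(1-u)\le3u$ for $0\le u\le\frac23$. For $w\in C$, the inequality $1/(1-u)\ge1+u$ for $u<1$ and (4.1) give
$$\sum_i w_i/x_i^{k+1}\ge\sum_iw_i/x_i^k+\beta_kc^Tw/\mu_k\ge\sum_iw_i/x_i^k .$$
Applying this repeatedly with $w=x^l$ proves (iii). ∎

**5. The iterates stay near the trajectory.** Lemma 4.3(iii) bounds the iterates from above. A bound from below is harder. Each step can deviate from the trajectory by a constant factor, and the number of steps needed is not bounded in terms of $n$. The next theorem shows that the accumulated deviation is nevertheless bounded. Put
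$$\Gamma=\Gamma(n)=\exp\big(n^{15\cdot8^n}\big).$$
We have not tried to optimize this constant.

THEOREM 5.1. *Let $x^0,x^1,\dots$ be a conic sequence. If $w\in C$, $w\le x^0$ and $c^Tw\le\mu_k$, then $w\le\Gamma x^k$.*

The proof requires four lemmas. A positive scaling of the variables, or of $c$, changes neither the vectors $g^k$ nor the statement. So we assume during the proof that $x^0=e$ and $\mu_0=1$.

A nonzero vector of $\Omega$ is *elementary* if its support is minimal. Such a vector is determined by its support up to a scalar. Every nonzero $u\in\Omega$ is a sum of at most $n$ elementary vectors $z$ that *conform* to $u$, meaning that $z_iu_i>0$ whenever $z_i\ne0$ [Ro]. Let $\mathcal R$ be the set of nonnegative elementary vectors whose largest coordinate is 1. For $0<\mu\le1$ define
$$y_i(\mu)=\max_{w\in\mathcal R}\ w_i\min\{1,\ \mu/c^Tw\},$$
where $\mu/0=\infty$. Then $0<y(\mu)\le e$, and $y$ is nondecreasing in $\mu$. This curve is a variant of the tropical central path of [ABGJ] and the max central path of [ADLNV]. Elementary vectors were used to approximate the latter in [DKNOV].

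LEMMA 5.2. (i) *If $w\in C$, $w\le e$ and $c^Tw\le\mu$, then $w\le ny(\mu)$. In particular, $x^k\le n^2y(\mu_k)$.*

(ii) *For every $z\in\Omega$ we have $|c^Tz|\le n\mu\,|z|_{y(\mu)}$.*

PROOF. (i) Write $w=\sum\theta_lw^l$ with at most $n$ terms, where $w^l\in\mathcal R$ and $\theta_l\ge0$. Then $\theta_l\le1$ and $\theta_lc^Tw^l\le\mu$, so each term is at most $y(\mu)$. By Lemma 4.3(iii), this applies to $w=x^k/n$.

(ii) For each $i$ choose a vector $w\min\{1,\mu/c^Tw\}$ attaining $y_i(\mu)$, and let $\bar y$ be the sum of these $n$ vectors. Then $\bar y\in C$, $\bar y\ge y(\mu)$ and $c^T\bar y\le n\mu$. Both vectors $|z|_{y(\mu)}\bar y\pm z$ lie in $C$, so their costs are nonnegative. ∎

Call an interval $I=(\mu_-,\mu_+]\subset(0,1]$ *regular* if it has the following three properties.

1. No number $c^Tw$ with $w\in\mathcal R$ lies strictly between $\mu_-$ and $\mu_+$.
2. Each $y_i(\mu)$ is either constant or proportional to $\mu$ on $I$.
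3. For each elementary $z$, the function $|z|_{y(\mu)}$ is either constant or proportional to $1/\mu$ on $I$.

LEMMA 5.3. *The interval $(0,1]$ can be partitioned into at most $8^n$ regular intervals.*

PROOF. Up to scalars there are fewer than $2^n$ elementary vectors. Cutting at the numbers $c^Tw$ gives at most $2^n$ intervals. On each of them $y_i$ has the form $\max\{a,b\mu\}$, so at most $n$ further cuts secure property 2. On each resulting interval $|z|_{y(\mu)}$ has the form $\max\{a,b/\mu\}$, so fewer than $2^n$ further cuts secure property 3. The total is at most $2^n(n+1)2^n\le8^n$. ∎

Fix a regular interval $I$. Let $B$ be the set of indices $i$ for which $y_i(\mu)$ is constant on $I$, and write simply $y_i$ for this constant. For $\mu_k\in I$ put
$$\omega_k=\max\{\mu_k/\mu_+,\ \mu_-/\mu_k\}.$$
The next lemma says that the coordinates in $B$ hardly move away from the ends of $I$. It is essential that the estimate requires no lower bound on $x^k$.

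LEMMA 5.4. (i) *If $\mu_k\in I$ and $i\in B$, then $x_i^k|g_i^k|\le n^6y_i\,\omega_k$.*

(ii) *For every $j\in B$ there is a $w\in C$ with $c^Tw\le\mu_-$, $w_j=y_j$, and $w_i\le y_i$ for all $i\in B$.*

PROOF. (i) We drop the index $k$. Write $Dg$ as a sum of at most $n$ conforming elementary vectors, and let $z$ be one of them. Each $z_l/x_l$ lies between $0$ and $g_l$. So (4.1) gives
$$|z|_x^2\le\sum_l(z_l/x_l)^2\le\sum_lg_lz_l/x_l=c^Tz/\mu .$$
Since $x\le n^2y(\mu)$, it follows that
$$|z|_{y(\mu)}^2\le n^4\,c^Tz/\mu.\tag{5.1}$$

Suppose $|z|_{y(\cdot)}$ is constant on $I$. Letting the parameter in Lemma 5.2(ii) decrease to $\mu_-$ gives $c^Tz\le n\mu_-|z|_{y(\mu)}$. Then (5.1) yields $|z_i|/y_i\le|z|_{y(\mu)}\le n^5\mu_-/\mu$.

Otherwise $|z|_{y(\cdot)}$ is proportional to $1/\mu$. By (5.1) and Lemma 5.2(ii), $|z|_{y(\mu)}\le n^5$. Since $i\in B$,
$$|z_i|/y_i\le|z|_{y(\mu_+)}=(\mu/\mu_+)|z|_{y(\mu)}\le n^5\mu/\mu_+ .$$
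Summing over the elementary vectors proves (i).

(ii) Take $w\in\mathcal R$ attaining $y_j(\mu)$ at an interior point $\mu$ of $I$. If $c^Tw\ge\mu_+$, then $y_j(\mu_+)\ge(\mu_+/\mu)y_j(\mu)$, contrary to $j\in B$. So $c^Tw\le\mu_-$ by property 1. Hence $w\le y(\mu)$, with equality in coordinate $j$. ∎

We measure the deviation of the sequence by
$$\delta_k=\sum_{i=1}^n\ln\frac{n^2y_i(\mu_k)}{x_i^k}.$$
Every term is nonnegative by Lemma 5.2(i). In one step the $i$th term increases by at most $-\ln(1-\beta_kg_i^k)\le\min\{\ln3,\ 3\beta_k\}$. Using Lemma 4.3(ii), we get
$$\delta_{k+1}\le\delta_k+2n,\qquad\delta_l\le\delta_k+3n^2\ln(\mu_k/\mu_l)\quad(l\ge k).\tag{5.2}$$
These bounds suffice for short intervals. The next lemma gives a bound that does not depend on the length of the interval.

LEMMA 5.5. *Let $k_0$ be the first index with $\mu_{k_0}\in I$. Put $E=\delta_{k_0}+11n^2$ and $T=2+96n^2E$. Then*
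$$\delta_k\le\delta_{k_0}+6n^2T+n+1\qquad\text{whenever }\mu_k\in I .$$

PROOF. If $\mu_-\ge e^{-2T}\mu_+$, the claim follows from (5.2). So assume $\mu_-<e^{-2T}\mu_+$. Either $k_0=0$ and $\mu_0=\mu_+$, or $\mu_{k_0-1}>\mu_+$. In both cases $\mu_{k_0}\ge\mu_+/3$. Put $\Lambda=n^{18}$, so that $\Lambda\ge256n^{10}$. We divide the passage through $I$ into three stages.

*First stage.* For $k\ge k_0$ define
$$r_i^k=\frac{x_i^k}{y_i(\mu_+)}\cdot\frac{\mu_+}{\mu_k},\qquad S_k=\{i:r_i^k<\Lambda\},\qquad f_k=\sum_{i\in S_k}\ln\frac{3n\Lambda}{r_i^k}\ \ge0 .$$
If $\mu_k\in I$, then $r_i^k\ge x_i^k/y_i(\mu_k)$, with equality for $i\notin B$. By Lemma 5.2(i), every index outside $S_k$ then belongs to $B$. Also
$$f_{k_0}\le\delta_{k_0}+n\ln(3n\Lambda)\le E .$$

Call $k\ge k_0$ *early* if $\mu_k\ge e^{-T}\mu_+$ and $S_k\cap B\ne\varnothing$. We claim that
$$f_{k+1}\le f_k-\beta_k/(32n^2)\qquad\text{for early }k.\tag{5.3}$$
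For such $k$ we have $\mu_k^2>\mu_-\mu_+$, so $\mu_k\in I$ and $\omega_k=\mu_k/\mu_+$. By the definition of $S_k$ and Lemma 5.4(i),
$$\frac{y_i}{x_i^k}\le\frac1{\Lambda\omega_k},\qquad|g_i^k|\le\frac{n^6}\Lambda\qquad(i\notin S_k).\tag{5.4}$$
In particular $g_i^k\le1/n\le\|g^k\|^2$ for $i\notin S_k$. Since
$$r_i^{k+1}/r_i^k=(1-\beta_kg_i^k)/(1-\beta_k\|g^k\|^2),$$
we get $S_{k+1}\subset S_k$. Lemma 4.3 also gives $r_i^{k+1}\le3nr_i^k$, so the terms $\ln(3n\Lambda/r_i^{k+1})$ with $i\in S_k$ are nonnegative. Therefore
$$f_{k+1}-f_k\le|S_k|\ln\frac{\mu_{k+1}}{\mu_k}-\sum_{i\in S_k}\ln\frac{x_i^{k+1}}{x_i^k}.\tag{5.5}$$

Next we show that $g_i^k\le1/(4n)$ for some $i\in S_k$. Suppose not. Choose $j\in S_k\cap B$, and take $w$ from Lemma 5.4(ii). Then $w_j/x_j^k>1/(\Lambda\omega_k)$. By (4.1) and (5.4),
$$\frac{\mu_-}{\mu_k}\ge\sum_i\frac{g_i^kw_i}{x_i^k}\ge\frac1{\Lambda\omega_k}\Big(\frac1{4n}-\frac{n^7}\Lambda\Big)\ge\frac1{8n\Lambda\omega_k}.$$
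This says that $\mu_-/\mu_+\ge1/(8n\Lambda)>e^{-2T}$, a contradiction.

We may therefore apply the second part of Lemma A.1 with $S=S_k$ and $\sigma\le n^7/\Lambda$. The right side of (5.5) is at most $\beta_k\big(6n^8/\Lambda-1/(16n^2)\big)$, which proves (5.3).

If $k_0,\dots,k-1$ are all early, then (5.3) gives $\sum_{l=k_0}^{k-1}\beta_l\le32n^2E$. By Lemma 4.3(ii),
$$\ln(\mu_+/\mu_k)\le\ln3+96n^2E\le T,$$
and hence $\delta_k\le\delta_{k_0}+3n^2T$ by (5.2). If all the indices $k\ge k_0$ are early, we are done. Otherwise let $k_1\ge k_0$ be the first index that is not early, and put $\theta=\mu_{k_1}/\mu_+$. We have just shown that $\theta\ge e^{-T}$, so $S_{k_1}\cap B$ must be empty. Thus
$$x_i^{k_1}\ge\Lambda\theta y_i\quad(i\in B),\qquad\delta_{k_1}\le\delta_{k_0}+3n^2T.\tag{5.6}$$

*Second stage.* Let $k_2\ge k_1$ be the first index with $\mu_{k_2}<\mu_-/\theta$, or $k_2=\infty$ if there is none. Consider any $k$ with $k_1<k\le k_2$ and $\mu_k\in I$. Then $\omega_l\le\theta$ for $k_1\le l<k$, and $\mu_k\ge\mu_-/(3\theta)$. Lemma 4.3(i) gives
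$$\beta_l\mu_l\le n(\mu_l-\mu_{l+1}),\qquad\beta_l/\mu_l\le n(1/\mu_{l+1}-1/\mu_l).$$
Summing, we obtain
$$\sum_{l=k_1}^{k-1}\beta_l\omega_l\le n\frac{\mu_{k_1}}{\mu_+}+n\frac{\mu_-}{\mu_k}\le4n\theta.\tag{5.7}$$
By Lemma 5.4(i), the total variation of a coordinate $i\in B$ over these steps is at most $4n^7\theta y_i$. By (5.6), this is at most $x_i^{k_1}/2$. Hence
$$x_i^l\ge x_i^{k_1}/2\ge\Lambda\theta y_i/2\qquad(i\in B,\ k_1\le l\le k).$$
So the terms of $\delta$ with $i\in B$ increase by at most $n\ln2$ in all.

A second application of Lemma 5.4(i) gives
$$\sigma_l:=\sum_{i\in B}|g_i^l|\le\frac{2n^7\omega_l}{\Lambda\theta}\le\frac12\qquad(k_1\le l<k).$$
Let $S$ be the complement of $B$. For $i\in S$ the function $y_i$ is proportional to $\mu$ on $I$. So the change in the terms of $\delta$ with $i\in S$ at step $l$ is exactly the quantity $\Delta_S$ of Lemma A.1. By that lemma and (5.7), these changes add up to at most
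$$\sum_l6n\beta_l\sigma_l\le48n^9/\Lambda\le1 .$$
We conclude that $\delta_k\le\delta_{k_1}+n+1$.

*Third stage.* If $k>k_2$ and $\mu_k\in I$, then $\mu_{k_2}\in I$ and $\mu_{k_2}/\mu_k<1/\theta\le e^T$. By (5.2), $\delta_k\le\delta_{k_2}+3n^2T$. Adding the bounds of the three stages proves the lemma. ∎

PROOF OF THEOREM 5.1. Use the partition of Lemma 5.3, and consider an interval $I$ that contains some $\mu_k$. Let $k$ be any index with $\mu_k\in I$, or the first index after these. By Lemma 5.5 and (5.2),
$$\delta_k+11n^2\le E+6n^2(2+96n^2E)+3n+1\le600n^4E\le n^{14}E .$$
Initially $\delta_0\le2n\ln n\le n^2$, so $\delta_0+11n^2\le n^{14}$. The decreasing sequence $\mu_k$ meets at most $8^n$ intervals. Hence for all $k$,
$$\delta_k\le n^{14(8^n+1)}\le\ln\Gamma .$$
Since each term of $\delta_k$ is nonnegative, $n^2y(\mu_k)\le\Gamma x^k$. Lemma 5.2(i) completes the proof. ∎

COROLLARY 5.6. *Let $x^0,x^1,\dots$ be a conic sequence with $x^0\in P$, and let $x(\tau)$ be the curve (3.2) for the logarithmic barrier. For every $k$ there is a $\tau$ with $c^Tx(\tau)=\mu_k$, and*
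$$x(\tau)/(n\Gamma)\le x^k\le2n\,x(\tau).$$

PROOF. We have $a_{x^0}(x(\tau))+\tau c^Tx(\tau)=n$. So $c^Tx(\tau)$ tends to zero, and the required $\tau$ exists by continuity. Also $x(\tau)\le nx^0$, and Theorem 5.1 applied to $x(\tau)/n$ gives the lower bound. By Lemma 4.3(iii), $a_{x(\tau)}(x^k)=a_{x^0}(x^k)+\tau\mu_k\le2n$, which gives the upper bound. ∎

**6. The projective algorithm visits all the vertices.** We can now verify Definition 2.1 for the discrete algorithm.

PROPOSITION 6.1. *If $\gamma_k\in(0,\frac12]$ and $\sum\gamma_k=\infty$, then the iterates of the projective algorithm form a $3(n+1)\Gamma$-parametric orbit.*

PROOF. Take the conic sequence of Proposition 4.2. By Lemma 4.3(ii), $\mu_k\to0$. Given $\tau$, let $k$ be the first index with $\tau\mu_k\le1$, and put $x_\tau=x^k/e^Tx^k$. The index $k$ is nondecreasing in $\tau$. Let $w\in P$ and $\psi=\psi_\tau(w)\ge1$.

If $k=0$, then $\psi_\tau(x_\tau)\le2\le2\psi$. Otherwise $\mu_k>1/(3\tau)$, so Theorem 5.1 applies to $w/(3\psi)$. Thus $w\le3\Gamma\psi x^k$, and so $e^Tx^k\ge1/(3\Gamma\psi)$. By Lemma 4.3(iii), $\psi_\tau(x^k)\le n+1$. Since $\psi_\tau$ is positively homogeneous, $\psi_\tau(x_\tau)\le3(n+1)\Gamma\psi$. ∎

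THEOREM 6.2. *Let $m_1,\dots,m_r$ be positive even integers, $n=\sum m_j$, $M=\prod m_j$, and $0<\epsilon<\frac12$. Consider the problem $H(m_1,\dots,m_r;t)$, which has $n$ inequalities, none of them redundant, and $M$ vertices. Each of the following orbits from $x^0$ visits all the sets $W_\epsilon(v^0),\dots,W_\epsilon(v^{M-1})$, in this order:*

(i) *the iterates of Karmarkar's algorithm, for every choice of parameters $\gamma_k\in(0,\frac12]$ with $\sum\gamma_k=\infty$, provided $t\ge12n(n+1)\Gamma(n)/\epsilon$;*

(ii) *the projective and the linear rescaling trajectories, provided $t\ge8n^3/\epsilon$;*

(iii) *the projective and the linear $F$-trajectories of every $\vartheta$-logarithmically homogeneous self-concordant barrier $F$ for $C$, provided $t\ge8\vartheta^2n/\epsilon$.*

*In particular, on the $d$-cube (2.2), with $n=2d$, these orbits visit the neighborhoods of all $2^d$ vertices in the Klee-Minty order.*

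PROOF. Combine Theorem 2.3 with Propositions 6.1, 3.1 and 3.2. ∎

COROLLARY 6.3. *Fix $d\ge2$ and $0<\epsilon<\frac12$. For each of the orbits in (i) and (ii), the largest number of sets $W_\epsilon(v)$ that can be visited, over all $d$-dimensional problems with at most $n$ inequalities and all starting points, is $\Theta(n^{\lfloor d/2\rfloor})$.*

PROOF. Let $s=\lfloor d/2\rfloor$ and let $n$ be large. For the lower bound take $s$ polygons with $2\lfloor(n-2)/(2s)\rfloor$ sides each, and one segment if $d$ is odd. By McMullen's upper bound theorem [Mc], a $d$-polytope with at most $n$ facets has $O(n^{s})$ vertices. ∎

REMARK 6.4. The classes of parametric orbits and of orbits of proper fields both contain the linear rescaling trajectories. We do not claim that the orbits of every proper field are parametric, so Theorem 6.2 does not include the abstract statement of [MS, Theorem 3.3]. It recovers the conclusion for the linear rescaling field on a different cube, and extends it to the projective algorithm, to its discrete steps, and to other barriers.

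**7. More on the number of vertices visited.** Unlike the Klee-Minty cube, our polytopes depend on $\epsilon$ and have very large coefficients. We now show that this is forced for the projective algorithm. For any problem (KSF) satisfying the assumptions of §1, let $\rho$ be the ratio of the largest to the smallest positive value of $c^Tv$ over the vertices.

THEOREM 7.1. *Put $\kappa=2n$ for a projective rescaling trajectory, and $\kappa=\Gamma(n)$ for the iterates of the projective algorithm with $\gamma_k\in(0,\frac12]$. If $\epsilon<1/(2\kappa)$, then the number of nonoptimal vertices $v$ for which the orbit visits $W_\epsilon(v)$ is at most*
$$1+\frac{\ln(2\rho)}{\ln(1/(2\kappa\epsilon))}.$$

PROOF. Let $x$ precede $x'$ on the curve (3.2) or in the conic sequence, and let their costs be $\mu\ge\mu'$. We first show that
$$(\mu'/\mu)\,x\le\kappa x'.\tag{7.1}$$
For the sequence this is Theorem 5.1, with $x$ as the starting point. For the curve, $a_{x'}=a_x+sc^T$ on $\Omega$ for some $s\ge0$. Evaluating at $x'$ gives $s\mu'\le n$. Evaluating at $x$ then gives $a_{x'}(x)=n+s\mu\le2n\mu/\mu'$, and (7.1) follows from (3.1).

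Let $\hat x,\hat x'\in P$ be the normalized points and $\lambda=c^T\hat x'/c^T\hat x$. Then (7.1) reads $\lambda\hat x\le\kappa\hat x'$. Suppose $\hat x\in W_\epsilon(v)$ and $\hat x'\in W_\epsilon(v')$ with $v\ne v'$. Since $\hat x\ge v/2$, the vector $\hat x'-\lambda v/(2\kappa)$ lies in $C$. So some representation of $\hat x'$ gives $v$ weight at least $\lambda/(2\kappa)$. Hence $\lambda\le2\kappa\epsilon$.

Now choose one point of the orbit in each of $m$ visited sets belonging to nonoptimal vertices, and order these points in time. The cost of the first is at most the largest vertex value. The cost of the last is at least half the smallest positive vertex value. Therefore $(2\kappa\epsilon)^{m-1}\ge1/(2\rho)$. ∎

REMARK 7.2. The bound is attained. In our examples $\rho\le2t^{M-2}$. With $t=\lceil8n^3/\epsilon\rceil$, the bound for trajectories is less than $M$ for all small $\epsilon$. By Theorem 6.2(ii), the trajectory visits all $M-1$ nonoptimal vertices.

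REMARK 7.3. On a fixed problem, such as the one on the Klee-Minty cube, the bound tends to 1 as $\epsilon\to0$. Thus the problem in Theorem 6.2 must depend on $\epsilon$. Moreover, visiting $2^d$ vertices with $\epsilon\le1/(4\kappa)$ requires $\ln\rho=\Omega(2^d)$. Since $\ln\rho$ is bounded by a polynomial in the length of the input, that length must be exponential in $d$. For the trajectories, the bound on $t$ in Theorem 6.2(ii) gives coefficients in (2.2) with $O(2^d\ln(d/\epsilon))$ digits. For the discrete algorithm our value of $t$ is far larger, and we do not know how much it can be reduced. Nothing here conflicts with the polynomial bound of [Kar].

REMARK 7.4. The central path of the logarithmic barrier cannot behave as in Theorem 6.2 for small $\epsilon$. At a point $x$ of this path, $a_x=\tau c^T+\lambda e^T$ on $\Omega$ for some $\tau\ge0$ and some $\lambda$. If $v^*$ is an optimal vertex, then $a_x(v^*)=\lambda\le a_x(x)=n$, so $x\ge v^*/n$. Hence for $\epsilon<1/n$ the central path visits no set $W_\epsilon(v)$ with $v\ne v^*$.

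**Appendix A. A lemma on reduced potential functions.** The use of reduced (or local) Karmarkar potential functions together with the step ratio $\frac23$ is due to Tsuchiya and Muramatsu [TM], who studied convergence on a fixed problem. The following form of their estimate has an explicit error term, which is what §5 requires.

LEMMA A.1. *Let $x'=D(e-\beta g)$ be a conic step, with $\mu=c^Tx$ and $\mu'=c^Tx'$. Let $S\subset\{1,\dots,n\}$ satisfy $\sigma:=\sum_{i\notin S}|g_i|\le\frac12$, and put*
$$\Delta_S=|S|\ln\frac{\mu'}\mu-\sum_{i\in S}\ln\frac{x_i'}{x_i}.$$
*Then $\Delta_S\le6n\beta\sigma$. If, in addition, $g_j\le1/(4n)$ for some $j\in S$, then $\Delta_S\le6n\beta\sigma-\beta/(16n^2)$.*

PROOF. Put $s=|S|$, $u_i=\beta g_i$ and $\sigma'=\sum_{i\notin S}g_i$. Since $e^Tg=1$, the set $S$ is nonempty. Let $\bar u$ be the mean of the $u_i$ over $S$, and let $V=\sum_{i\in S}(u_i-\bar u)^2$. Then $s\bar u=\beta(1-\sigma')$, so
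$$\beta/(2n)\le\bar u\le\tfrac23 .$$
By (4.2), $U:=\sum_{i\in S}u_i^2=s\bar u^2+V\le\beta^2$.

We have $\mu'/\mu=1-\lambda$, where $\lambda=\beta\|g\|^2\ge U/\beta=(1-\sigma')U/(s\bar u)$. Thus
$$s(\lambda-\bar u)\ge\frac V{\bar u}-\frac{\sigma'U}{\bar u}\ge\frac V{\bar u}-2n\beta\sigma .$$
By concavity, $\ln(1-\lambda)\le\ln(1-\bar u)-(\lambda-\bar u)/(1-\bar u)$. Since $1-\bar u\ge\frac13$, we get
$$s\ln(1-\lambda)\le s\ln(1-\bar u)-\frac V{\bar u(1-\bar u)}+6n\beta\sigma.\tag{A.1}$$

For every $v<1$ we have $-\ln(1-v)\le v+v^2/(2\min\{1,1-v\})$. Apply this to $v=(u_i-\bar u)/(1-\bar u)$ for $i\in S$. Here $1-v=(1-u_i)/(1-\bar u)$, so $\min\{1,1-v\}\ge1/(3(1-\bar u))$. When we sum over $S$ the linear terms cancel, and
$$-\sum_{i\in S}\ln(1-u_i)\le-s\ln(1-\bar u)+\frac{3V}{2(1-\bar u)}.\tag{A.2}$$
Adding (A.1) and (A.2) gives
$$\Delta_S\le6n\beta\sigma-\frac{V\,(1-\frac32\bar u)}{\bar u(1-\bar u)} .$$
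The last fraction is nonnegative, which proves the first claim.

If $g_j\le1/(4n)$ for some $j\in S$, then $u_j\le\bar u/2$, so $V\ge\bar u^2/4$. Also $s\bar u\le\bar u/2+\frac23(s-1)$, which gives $1-\frac32\bar u\ge1/(2s-1)\ge1/(2n)$. The fraction is then at least $\bar u/(8n)\ge\beta/(16n^2)$. ∎
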